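# Sharp growth conditions on the penalty parameters of augmented Lagrangian trust region methods

Claude

*Autonomous unpublished manuscript*

This paper determines how fast the penalty parameters $\sigma_k$ may tend to infinity in an augmented Lagrangian method that takes one trust region step between parameter updates. The constraints are equalities. The iterates, multipliers and Hessian approximations are assumed bounded, and each step attains a fixed fraction of the optimal model decrease. We ask that the KKT residual tend to zero along a subsequence, or that the iterates accumulate at an infeasible stationary point. For $\sigma_k=(k+1)^\alpha$ with $\alpha>0$, this is guaranteed exactly when $\alpha\le3$ under the constant rank condition, exactly when $\alpha\le2$ for analytic constraints, and exactly when $\alpha\le1/2$ for constraints with Lipschitz Jacobians. For $C^\infty$ constraints it is guaranteed when $\alpha<1$ and not when $\alpha>1$. We also find the threshold for every Łojasiewicz exponent. The counterexamples for the thresholds $3$ and $1/2$ allow exact subproblem solutions, while the others use inexact ones.

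**Keywords:** equality constraints; augmented Lagrangian function; trust region; penalty parameter; Łojasiewicz inequality; convergence

**AMS Subject Classification:** 90C30; 65K05

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s. t.}\quad c(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz first derivatives. Its augmented Lagrangian function is

$$L(x;\lambda,\sigma)=f(x)-\lambda^{\mathsf T}c(x)+\frac\sigma2\|c(x)\|^2. \tag{2}$$

Classical methods such as [8] minimize (2) to a prescribed accuracy before they change $\lambda$ and $\sigma$. Their global convergence theory allows $\sigma$ to be raised by any large factor, because the inner minimization restores approximate stationarity afterwards.

It is cheaper to take only one step between updates, an idea that goes back at least to Tapia [18]. Niu and Yuan [14] take one trust region step on a model in which the constraints are linearized inside the penalty term. Curtis *et al.* [9] use a related model. As Wang and Yuan [20] point out, the first paper has no convergence theory, and the second gives no optimality conclusion when the penalty weight diverges and the iterates become feasible. Wang and Yuan obtain such a conclusion for one particular rule. They double $\sigma$ when the predicted reduction is small, and they change $\lambda$ only when the constraint violation meets a decreasing target. This leaves a basic question open: *which* ways of changing the parameters can a single step per update support?

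Conditions in the form of a divergent series are known in neighbouring settings. For a fixed objective, Powell [15] and Toint [19] show that trust region methods tolerate model Hessians whose running maximal norms have non-summable reciprocals. For convex hierarchical problems, one proximal or gradient step per update suffices under the condition $\sum1/\sigma_k=\infty$ [6,16]. Hajek [12] gives an exact condition of this type for simulated annealing. For nonconvex constraints, recent analyses use particular slowly growing schedules [1], a fixed penalty parameter [10], or inner loops [11]. We are not aware of an earlier necessary and sufficient growth condition for the methods considered here.

The model Hessian has norm of order $\sigma_k$, so these results suggest that linear growth is the limit. We show that the limit can be much larger or much smaller, depending on the constraints.

**Contributions.** We remove both update rules from the method of [20]. The penalty parameters may be any nondecreasing divergent sequence, and the multipliers any bounded sequence. Call a schedule *safe* for a class of problems if every run with bounded iterates, multipliers and Hessian approximations either drives the KKT residual to zero along a subsequence or accumulates at an infeasible stationary point. For $\sigma_k=(k+1)^\alpha$ with $\alpha>0$, we prove the following classification.

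| Constraints | Safe | Not safe |
|---|---|---|
| constant rank near each feasible point | $\alpha\le3$ | $\alpha>3$ |
| Łojasiewicz exponent $\theta\in[\frac12,1)$ | $\alpha\le1+1/\theta$ | $\alpha>1+1/\theta$ |
| polynomial, or real analytic | $\alpha\le2$ | $\alpha>2$ |
| $C^\infty$ | $\alpha<1$ | $\alpha>1$ |
| Lipschitz Jacobian | $\alpha\le1/2$ | $\alpha>1/2$ |

Most of the results hold for general schedules. In the last row, a schedule is safe if and only if $\sum\sigma_k^{-2}=\infty$. In the first row, a schedule with $\sigma_{k+1}/\sigma_k\to1$ is safe if and only if $\sum\sigma_k^{-1/3}=\infty$. If this series converges, the method fails to minimize a linear function on a large circle from an open set of starting points, even with exact steps and exact multipliers. The counterexamples for the three middle rows use the freedom, allowed in [20], to solve the subproblems inexactly.

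**Notations.** All norms are Euclidean. We write $g=\nabla f$ and let $A$ be the Jacobian of $c$. A subscript $k$ means evaluation at $x_k$, and $P_{\mathcal N_k}$ is the orthogonal projection onto the null space of $A_k$. We set

$$v_k=\|c_k\|,\qquad a_k=\|A_k^{\mathsf T}c_k\|,\qquad \pi_k=\|P_{\mathcal N_k}g_k\|=\min_\lambda\|g_k-A_k^{\mathsf T}\lambda\|.$$

The letters $C$ (large) and $\kappa,\zeta$ (small) denote positive constants that do not depend on $k$ and may change from line to line.

**Organizations.** Section 2 describes the method. Section 3 proves the sufficient conditions, and Section 4 gives the matching counterexamples. Section 5 contains concluding remarks.

## 2. Algorithm description

We begin with two conditions on the constraints.

**Definition 2.1** *The constant rank condition holds at a feasible point if $A(x)$ has the same rank for all nearby $x$.*

For problem (1) this is the RCPLD condition of [3], which is the qualification used in [20].

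**Definition 2.2** *The constraints have exponent $\theta\in[0,1)$ at a feasible point if there is $\mu>0$ such that, near this point,*

$$\|A(x)^{\mathsf T}c(x)\|\ge\mu\|c(x)\|^{1+\theta}. \tag{3}$$

An exponent can always be replaced by a larger one. Real analytic constraints have some exponent $\theta<1$ at every feasible point, by Łojasiewicz's gradient inequality [13] applied to $\|c\|^2$. Inequalities of this kind are used for augmented Lagrangian methods in [4].

**Lemma 2.3** *The constant rank condition implies exponent $0$.*

*Proof* Let $\hat c$ consist of a maximal set of constraints whose gradients are independent at the point, and let $\hat A$ be its Jacobian. By the constant rank theorem, locally $c=\varphi(\hat c)$, where $\varphi$ is $C^1$, $\varphi(0)=0$ and $\varphi'(0)$ is injective. Hence

$$A^{\mathsf T}c=\hat A^{\mathsf T}\big[\varphi'(0)^{\mathsf T}\varphi'(0)\hat c+o(\|\hat c\|)\big].$$

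The norm of this vector is at least $\kappa\|\hat c\|$, and $\|c\|\le C\|\hat c\|$. ■

### 2.1 *Trust region subproblems*

Following [14,20], we use the subproblem

$$\min_{\|d\|\le\Delta}\ q_k(d):=(g_k-A_k^{\mathsf T}\lambda_k)^{\mathsf T}d+\frac12d^{\mathsf T}B_kd+\frac{\sigma_k}2\|c_k+A_kd\|^2. \tag{4}$$

A *trial step* is any $s$ with $\|s\|\le\Delta$ and

$$\operatorname{Pred}(s):=q_k(0)-q_k(s)\ge\beta\max_{\|d\|\le\Delta}\,[q_k(0)-q_k(d)], \tag{5}$$

where $\beta\in(0,1]$ is fixed. It is judged by the ratio

$$\rho(s)=\frac{\operatorname{Ared}(s)}{\operatorname{Pred}(s)},\qquad \operatorname{Ared}(s)=L(x_k;\lambda_k,\sigma_k)-L(x_k+s;\lambda_k,\sigma_k). \tag{6}$$

### 2.2 *Algorithm framework*

The acceptance test and the radius update below are those of [20]. As in that method, the parameters stay fixed after a rejected step, so we do not count rejections in the index $k$.

---

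**Algorithm 1** AUGMENTED LAGRANGIAN TRUST REGION METHOD WITH FREE PARAMETERS

**Step 0: Initialization.** Choose $0<\eta<\eta_1<\frac12$, $\beta\in(0,1]$, $x_0$ and $\Delta>0$. Set $k=0$.

**Step 1: Choice of Parameters.** Choose $\sigma_k$, $\lambda_k$ and a symmetric $B_k$ in any way. If $\nabla_xL(x_k;\lambda_k,\sigma_k)=0$, set $s_k=0$, $\Delta_k=\Delta$ and $x_{k+1}=x_k$, increase $k$ and repeat this step.

**Step 2: Trial Steps.** Compute a trial step $s$. If $\rho(s)<\eta$, set $\Delta:=\|s\|/4$ and repeat this step.

**Step 3: Update of Iterates.** Set $s_k=s$, $\Delta_k=\Delta$ and $x_{k+1}=x_k+s_k$.

**Step 4: Update of the Radius.** Set

$$\Delta:=\begin{cases}\max\{\Delta_k,1.5\|s_k\|\},&\rho(s_k)\ge1-\eta_1,\\ \Delta_k,&\eta_1\le\rho(s_k)<1-\eta_1,\\ \max\{0.5\Delta_k,0.75\|s_k\|\},&\rho(s_k)<\eta_1.\end{cases}$$

Increase $k$ and go to Step 1.

---

Step 2 is finite. Indeed, when $\nabla_xL\ne0$ and $\Delta\to0$, the predicted reduction is of order $\Delta$ and the model error is $O(\Delta^2)$. We write $\operatorname{Pred}_k=\operatorname{Pred}(s_k)$.

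**Definition 2.4** *A run of Algorithm 1 succeeds if*

$$\liminf_{k\to\infty}\,(v_k+\pi_k)=0, \tag{7}$$

*or if it has an accumulation point with $c\ne0$ and $A^{\mathsf T}c=0$. Otherwise it fails.*

Property (7) means that the usual stopping test is met for every positive tolerance. For bounded iterates it gives a feasible accumulation point that satisfies the approximate KKT condition of [2]. If the constant rank condition holds there, the null space projection is continuous, and the point is a KKT point.

## 3. Global convergence

The following assumptions are in force throughout this section.

**AS.1** *The first derivatives of $f$ and $c$ are locally Lipschitz.*

**AS.2** *The sequences $\{x_k\}$, $\{\lambda_k\}$ and $\{B_k\}$ are bounded.*

**AS.3** *$1\le\sigma_0\le\sigma_1\le\cdots$ and $\sigma_k\to\infty$.*

A schedule is *safe* for a class of problems if every run satisfying AS.2 succeeds, for all choices of the constants in Step 0.

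We first collect some estimates. The accepted steps are bounded, so all radii and all trial points are bounded. The radius update has the following property.

**(R)** *The radius is decreased only after a trial step with $\rho(s)<\frac12$, and its new value is at least $\|s\|/4$.*

Since $\|c(x_k+s)-c_k-A_ks\|\le C\|s\|^2$, every trial step satisfies

$$|\operatorname{Pred}(s)-\operatorname{Ared}(s)|\le C\|s\|^2\big(1+\sigma_k\|c_k+A_ks\|+\sigma_k\|s\|^2\big)\le C\sigma_k\|s\|^2. \tag{8}$$

From $\operatorname{Pred}(s)\ge0$ we obtain

$$\sigma_k\|c_k+A_ks\|^2\le\sigma_kv_k^2+C\|s\|. \tag{9}$$

Put $\omega=\sigma_k\|s\|^3$. Then $\|s\|\le\omega^{1/3}$ and $\omega^{1/2}\le\omega^{1/3}+\omega$, so (8) and (9) give

$$|\operatorname{Pred}(s)-\operatorname{Ared}(s)|\le C\|s\|\big(\sigma_kv_k\|s\|+\omega^{1/3}+\omega\big). \tag{10}$$

The acceptance test implies

$$\frac{\sigma_k}2(v_k^2-v_{k+1}^2)\ge\eta\operatorname{Pred}_k-C\|s_k\|. \tag{11}$$

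Finally, let $M\ge1$ bound $\|A_k\|^2$. Comparison in (5) with the step of length $\min\{\Delta,a_k/M\}$ along $-A_k^{\mathsf T}c_k$ gives, for a constant $C_0$,

$$\operatorname{Pred}(s)\ge\beta\Big(\frac{\sigma_ka_k}2-C_0\Big)\min\{\Delta,a_k/M\}. \tag{12}$$

### 3.1 *Convergence properties without a constraint qualification*

The merit function changes with $\lambda_k$ at every iteration. The next lemma shows that, in a failing run, the accepted steps nevertheless reduce the multiplier-free function

$$\Phi(x;\sigma)=f(x)+\frac\sigma2\|c(x)\|^2.$$

This is why no rule for the multipliers is needed.

**Lemma 3.1** *If a run fails, then $v_k\to0$ and $\sigma_k\Delta_k\to\infty$. For all large $k$, every trial step satisfies*

$$\operatorname{Pred}(s)\ge\kappa\Delta, \tag{13}$$

*and*

$$\Phi(x_k;\sigma_k)-\Phi(x_{k+1};\sigma_k)\ge\frac\eta2\operatorname{Pred}_k. \tag{14}$$

*Proof* Fix $\tau>0$. No accumulation point is an infeasible stationary point, so $a_k$ is bounded away from zero for the large indices with $v_k\ge\tau$. For these indices $\nabla_xL\ne0$, and (12) gives $\operatorname{Pred}(s)\ge\kappa\sigma_k\Delta$. By (8) and (R), such an iteration cannot decrease the radius below a fixed positive number. By (11), it satisfies $v_k^2-v_{k+1}^2\ge\kappa\Delta_k$. Hence $v_k<\tau$ for infinitely many $k$.

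When $v_k<\tau$, (11) gives $v_{k+1}^2\le\tau^2+C/\sigma_k$. Thus $v_{k+1}^2\le\max\{v_k^2,2\tau^2\}$ for all large $k$, and $\limsup v_k^2\le2\tau^2$. This proves $v_k\to0$.

As (7) is false, $\pi_k\ge\varepsilon>0$ for large $k$. A step of length $t$ along $-P_{\mathcal N_k}g_k$ reduces $q_k$ by at least $\varepsilon t-Ct^2$. The radii are bounded, so (13) follows.

By (10) and (13), $\rho(s)\ge\frac12$ whenever

$$\sigma_k\|s\|\le m_k:=\zeta\min\{\sigma_k^{2/3},1/v_k\}.$$

For large $j$ and all $k>j$, property (R) and AS.3 now give

$$\sigma_k\Delta_k\ge\min\Big\{\sigma_k\Delta_j,\ \frac14\inf_{i\ge j}m_i\Big\}.$$

Since $m_i\to\infty$, we conclude that $\sigma_k\Delta_k\to\infty$.

It remains to prove (14). Comparison with $s_k/2$ in (5) yields

$$\frac{\operatorname{Pred}_k}\beta\ge\frac12\operatorname{Pred}_k+\frac18s_k^{\mathsf T}(B_k+\sigma_kA_k^{\mathsf T}A_k)s_k.$$

With (13), this implies $\sigma_k\|A_ks_k\|^2\le C\operatorname{Pred}_k$. Because $\sigma_k\operatorname{Pred}_k\to\infty$, it follows that $\|A_ks_k\|=o(\operatorname{Pred}_k)$. Therefore

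$$\begin{aligned}\|c_{k+1}-c_k\|&\le\min\{v_k+v_{k+1},\ \|A_ks_k\|+C\|s_k\|^2\}\\&\le\|A_ks_k\|+C(v_k+v_{k+1})^{1/2}\|s_k\|=o(\operatorname{Pred}_k).\end{aligned}$$

The left side of (14) equals $\operatorname{Ared}(s_k)-\lambda_k^{\mathsf T}(c_{k+1}-c_k)$, which proves (14). ■

Let $f_{\rm low}=\inf_kf_k$ and define

$$W_k=\frac{f_k-f_{\rm low}}{\sigma_k}+\frac{v_k^2}2\ge0.$$

Division by $\sigma_k$ is the device in the proof of [20, Lemma 3.1], which is credited there to Powell. By (14) and AS.3, a failing run satisfies

$$W_k-W_{k+1}\ge\frac{\eta\operatorname{Pred}_k}{2\sigma_k}\quad\text{for all large }k. \tag{15}$$

**Theorem 3.2** *Under* AS.1–AS.3, *if $\sum_k\sigma_k^{-2}=\infty$, then the run succeeds.*

*Proof* In a failing run, Lemma 3.1 and (15) give $W_k-W_{k+1}\ge\kappa\sigma_k^{-2}$ for large $k$. This contradicts $W_k\ge0$. ■

The theorem also applies to adaptive rules. Suppose that $R_k=\min_{j\le k}(v_j+\pi_j)$ is positive for all $k$, and that

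$$\sigma_k\le\sqrt{k+1}\,\psi(1/R_k)$$

for some nondecreasing function $\psi$. A failing run has $\inf R_k>0$, so its series diverges, a contradiction. This covers $\sigma_k=\max\{\sqrt{k+1},1/R_k\}$, a choice in the spirit of stabilized SQP [22].

Smoother constraints permit faster growth, because $\|c\|^2$ then has few nearly critical values. We use the following result of Yomdin [23]. If $T$ is a polynomial of degree at most $d$ on $\mathbb R^n$, then its values at the points of a unit ball where $\|\nabla T\|\le t$ can be covered by $N(n,d)$ intervals of length $t$.

**Theorem 3.3** *Let* AS.1–AS.3 *hold, let $c$ be $C^r$ with $r\ge2$, and put $\delta=n/(r-1)$. If $\liminf_k\sigma_k^{1+\delta}/k=0$, then the run succeeds. In particular, it succeeds if $c$ is $C^\infty$ and $\liminf_k\log\sigma_k/\log k<1$.*

*Proof* Let $V=\|c\|^2/2$, so that $\|\nabla V(x_k)\|=a_k$. For $0<t\le1$, divide a cube containing the iterates into at most $Ct^{-\delta}$ cubes of diameter at most $t^{1/(r-1)}$. On each of them, a Taylor polynomial of degree $r-1$ approximates both $V$ and $\nabla V$ within $Ct$. By Yomdin's result, the set $\{V(x_k):a_k\le t\}$ is covered by $Ct^{-\delta}$ intervals of length $Ct$.

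Suppose that the run fails, and put $e_k=\max\{a_k,1/\sigma_k\}$. For large $k$ we have $e_k\le1$ and $\Delta_k\ge1/\sigma_k$. Using (12) when $\sigma_ka_k\ge\max\{4C_0,M\}$, and (13) otherwise, we get $\operatorname{Pred}_k\ge\kappa e_k$. Hence there is $k_0$ such that

$$W_k-W_{k+1}\ge\kappa e_k/\sigma_k\quad(k\ge k_0).$$

Fix $K$, and consider the indices $k_0\le k\le K$ with $t/2<e_k\le t$. Their values $W_k$ are separated by at least $\kappa t/\sigma_K$. They also satisfy $|W_k-V(x_k)|\le C/\sigma_k\le Ct$, so they lie in $Ct^{-\delta}$ intervals of length $Ct$. There are therefore at most $Ct^{-\delta}\sigma_K$ such indices.

Summing over $t=2^{-i}\ge1/\sigma_K$ gives $K-k_0\le C\sigma_K^{1+\delta}$ for every $K$. This contradicts the hypothesis. ■

### 3.2 *Convergence properties under a Łojasiewicz inequality*

We now add the following assumption.

**AS.4** *The constraints have exponent $\theta\in[\frac12,1)$ at every feasible accumulation point.*

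By Lemma 2.3, the constant rank condition is covered by $\theta=\frac12$. We define

$$\gamma=\frac\theta{1+\theta}\in\Big[\frac13,\frac12\Big),\qquad Q_k=\sigma_kv_k^{1+\theta},$$

and record the identities

$$v_k^\theta=\sigma_k^{-\gamma}Q_k^\gamma,\qquad \sigma_kv_k=\sigma_k^\gamma Q_k^{1-\gamma},\qquad\sigma_kv_k^2=\sigma_k^{2\gamma-1}Q_k^{2-2\gamma}. \tag{16}$$

**Lemma 3.4** *Under* AS.1–AS.4, *a failing run satisfies, for all large $k$,*

$$\Delta_k\ge\kappa\max\{\sigma_k^{-\gamma},v_k^\theta\},\qquad \operatorname{Pred}_k\ge\kappa\sigma_k^{-\gamma}(1+Q_k^{1+\gamma}). \tag{17}$$

*Proof* By Lemma 3.1, the accumulation points form a compact feasible set. Thus (3) holds with one constant $\mu$ on a neighbourhood of this set. We take $k$ large, so that $v_k\le1$.

Firstly, we show that every trial step satisfies

$$\operatorname{Pred}(s)\ge\kappa\big(\Delta+Q_k\min\{\Delta,v_k^\theta\}\big). \tag{18}$$

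Let $v_k>0$ and $t=\min\{\Delta,\zeta v_k^\theta\}$. We claim that some $d$ with $\|d\|\le t$ satisfies

$$\|c(x_k+d)\|\le v_k-\mu tv_k^\theta/4.$$

Suppose not. Since $2\theta\ge1$, we then have $\|c\|\ge v_k/2$ on this ball, provided $\zeta$ is small. By (3), the gradient of $\|c\|$ has norm at least $\mu v_k^\theta/2$ there. On the other hand, the function $\|c(x_k+d)\|+\mu v_k^\theta\|d\|/4$ is larger on the boundary than at $d=0$. At an interior minimizer, the gradient of $\|c\|$ has norm at most $\mu v_k^\theta/4$. This contradiction proves the claim.

The linearization error is at most $Ct^2$, so $\|c_k+A_kd\|\le v_k-\mu tv_k^\theta/8$ for small $\zeta$. Hence $q_k(0)-q_k(d)\ge(\mu Q_k/16-C)t$. Together with (5) and (13), this gives (18).

Secondly, we show that

$$\|s\|\le\zeta\max\{\sigma_k^{-\gamma},v_k^\theta\}\quad\Longrightarrow\quad\rho(s)\ge\tfrac12. \tag{19}$$

If $Q_k\le1$, the maximum is $\sigma_k^{-\gamma}$. Then $\sigma_kv_k\|s\|\le\zeta$ and $\omega\le\zeta^3$, so the error in (10) is at most $C\zeta\|s\|$. If $Q_k>1$, the maximum is $v_k^\theta$. Then $\sigma_kv_k\|s\|\le\zeta Q_k$, and $\omega\le\zeta^3Q_k$ because $3\theta\ge1+\theta$. The error is now at most $C\zeta Q_k\|s\|$. In both cases (18) proves (19) for small $\zeta$.

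Since $\sigma_k^{-\gamma}$ is nonincreasing, (19) and (R) give $\Delta_k\ge\kappa\sigma_k^{-\gamma}$.

The sequence $v_k$ need not be monotone, so consider an iteration with $v_{k+1}>v_k$. By (11), $\operatorname{Pred}_k\le C\Delta_k$. By (18), either $v_k^\theta\le\Delta_k$ or $Q_k\le C$. In view of (16), both cases give $v_k^\theta\le C\Delta_k$. Using (11) again and $1/\sigma_k\le C\Delta_k^{1+1/\theta}$, we find

$$v_{k+1}^2\le v_k^2+C\Delta_k/\sigma_k\le C\big(\Delta_k^{2/\theta}+\Delta_k^{2+1/\theta}\big)\le C\Delta_k^{2/\theta}.$$

The next iteration starts with a radius of at least $\Delta_k/2\ge\kappa_1v_{k+1}^\theta$, for a fixed $\kappa_1>0$.

Choose $\kappa_2\le\min\{\kappa_1,\zeta/4\}$ so small that one late iteration $k$ starts with a radius of at least $\kappa_2v_k^\theta$. By (19) and (R), this lower bound persists to the end of that iteration. It passes to iteration $k+1$ directly if $v_{k+1}\le v_k$, and by the preceding paragraph otherwise. Induction proves the first inequality in (17). The second follows from (18) and (16). ■

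**Theorem 3.5** *Let* AS.1–AS.4 *hold, and suppose that*

$$\frac{\sigma_{k+1}}{\sigma_k}-1=o\big(\sigma_k^{1-3\gamma}\big). \tag{20}$$

*If $\sum_k\sigma_k^{-\gamma}=\infty$, then the run succeeds.*

*Proof* Suppose that it fails. We estimate the increase of $\Phi$ caused by raising the penalty parameter. By (11), (16) and (20),

$$\begin{aligned}(\sigma_{k+1}-\sigma_k)v_{k+1}^2&\le\Big(\frac{\sigma_{k+1}}{\sigma_k}-1\Big)(\sigma_kv_k^2+C\Delta_k)\\&=o\big(\sigma_k^{-\gamma}Q_k^{2-2\gamma}+\Delta_k\big).\end{aligned}$$

Since $2-2\gamma\le1+\gamma$, this is $o(\operatorname{Pred}_k)$ by (13) and (17). Hence (14) gives

$$\Phi(x_k;\sigma_k)-\Phi(x_{k+1};\sigma_{k+1})\ge\frac\eta4\operatorname{Pred}_k\ge\kappa\sigma_k^{-\gamma}$$

for large $k$. This contradicts $\Phi(x_k;\sigma_k)\ge f_{\rm low}$. ■

For $\theta=\frac12$, condition (20) only asks that $\sigma_{k+1}/\sigma_k\to1$. We thus obtain the three alternatives of [20] without its update rules.

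**Corollary 3.6** *Let* AS.1–AS.3 *hold, with $\sigma_{k+1}/\sigma_k\to1$ and $\sum_k\sigma_k^{-1/3}=\infty$. Then some accumulation point is a KKT point, an infeasible stationary point of $\|c\|^2$, or a Fritz-John point at which the constant rank condition fails.*

*Proof* If the constant rank condition fails at a feasible accumulation point, the constraint gradients are dependent there, so it is a Fritz-John point. Otherwise apply Lemma 2.3 and Theorem 3.5. ■

For convergent runs with exact steps, no restriction on the ratios is needed.

**Theorem 3.7** *Let* AS.1–AS.3 *hold, with $\beta=1$ and $\sum_k\sigma_k^{-1/3}=\infty$. If $x_k$ converges to a feasible point at which the constant rank condition holds, then this point is a KKT point.*

*Proof* Otherwise $\pi_k$ has a positive limit, and the run fails. Lemma 3.4 with $\theta=\frac12$ gives $\Delta_k\ge\kappa\sigma_k^{-1/3}$ and $v_k=o(\Delta_k)$.

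Let $\hat q_k$ be $q_k$ without its penalty term, and set

$$d=-A_k^+c_k-\zeta\Delta_kP_{\mathcal N_k}g_k/\pi_k.$$

The pseudoinverses $A_k^+$ are bounded for large $k$. For small $\zeta$, we therefore have $\|d\|\le\Delta_k$ and $\hat q_k(d)\le-\kappa\Delta_k$. The vector $d$ minimizes $\|c_k+A_kd\|$ and $s_k$ solves (4), so $\hat q_k(s_k)\le\hat q_k(d)$.

By (9), $\|A_ks_k\|\le2v_k+C(\Delta_k/\sigma_k)^{1/2}=o(\Delta_k)$. Since $s_k\to0$,

$$f_{k+1}-f_k\le\hat q_k(s_k)+C\|A_ks_k\|+C\|s_k\|^2\le-\kappa\Delta_k$$

for large $k$. This forces $f_k\to-\infty$, a contradiction. ■

## 4. Counterexamples

In this section the schedule $\{\sigma_k\}$ satisfies AS.3 and is given in advance, as are $\eta$ and $\eta_1$.

### 4.1 *Regular constraints*

A tangential step of length $t$ along a curved constraint gains about $t$ in the objective and costs about $\sigma t^4$ in the penalty term. This familiar balance suggests steps of length $\sigma^{-1/3}$. We turn it into a bound on the total length of every run.

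**Theorem 4.1** *Suppose that $\sum_k\sigma_k^{-1/3}<\infty$, and fix $\beta\in(0,1]$ and $M>0$. For sufficiently large $R$, consider*

$$\min_{x\in\mathbb R^2}\ x^{(1)}\quad\text{s. t.}\quad\|x\|^2-R^2=0.$$

*Every run with $|\lambda_k|,\|B_k\|\le M$, $|c_0|<1$ and $\|x_0-(0,R)\|<R/4$ fails. It converges to a feasible point that is not a KKT point, although the constraint gradient is nonzero there.*

*Proof* The constants in this proof do not depend on $R$. Consider an iteration with $\|x_k\|\ge R/2$, and omit its index. Put

$$e=c-\lambda/\sigma,\qquad \ell=e+As,\qquad e_+=\ell+\|s\|^2.$$

Then

$$\operatorname{Pred}=-s^{(1)}-\tfrac12s^{\mathsf T}Bs+\tfrac\sigma2(e^2-\ell^2),\qquad \operatorname{Ared}=-s^{(1)}+\tfrac\sigma2(e^2-e_+^2).$$

Both are nonnegative for the accepted step. Hence $\ell^2$ and $e_+^2$ are at most $e^2+(2\|s\|+M\|s\|^2)/\sigma$. Since $\|s\|^2=e_+-\ell$, it follows that

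$$\|s\|\le C\big(|e|^{1/2}+\sigma^{-1/3}\big). \tag{21}$$

We claim that

$$\kappa\|s\|\le|e|^{1/2}-|e_+|^{1/2}+C\sigma^{-1/3}. \tag{22}$$

This is trivial if $s=0$. Let $K\ge8$ be a constant chosen below. If $|e|\le K\sigma^{-2/3}$, then both $\|s\|$ and $|e_+|^{1/2}$ are $O(\sigma^{-1/3})$, and (22) holds.

Otherwise put $t=\min\{|e|,\|A\|\Delta\}$. For large $R$, the normal step that reduces the linearized residual by $t$ reduces $q_k$ by at least

$$\frac{\sigma|e|t}2-\frac t{\|A\|}-\frac{Mt^2}{2\|A\|^2}\ge\frac{\sigma|e|t}4.$$

We also have $\|s\|\le Ct/|e|^{1/2}$, with $C$ independent of $K$. This follows from (21) if $t=|e|$, and from $\|s\|\le\Delta$ and $|e|^{1/2}\le C\|A\|$ otherwise. The acceptance test now gives

$$e^2-e_+^2\ge\frac{\eta\beta|e|t}2-\frac{2\|s\|}\sigma\ge\Big(\frac{\eta\beta}2-CK^{-3/2}\Big)|e|t\ge\frac{\eta\beta|e|t}4$$

for large $K$. Therefore

$$|e|^{1/2}-|e_+|^{1/2}\ge\frac{e^2-e_+^2}{4|e|^{3/2}}\ge\kappa\|s\|,$$

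which proves (22).

Replacing $e$ and $e_+$ by $c_k$ and $c_{k+1}$ changes each square root by at most $(M/\sigma_k)^{1/2}$. Summing (22) thus gives

$$\sum_k\|s_k\|\le C\Big(1+\sum_k\sigma_k^{-1/3}\Big)$$

for as long as $\|x_k\|\ge R/2$. Take $R$ so large that the right side is below $R/4$. By induction, all iterates stay within $R/2$ of $(0,R)$, and they converge.

In this region $A_k\ne0$ and $\pi_k=|x_k^{(2)}|/\|x_k\|\ge\frac13$. The run fails, and its limit is feasible by Lemma 3.1. ■

In particular, doubling the penalty parameter once in every fixed number of iterations is not safe.

### 4.2 *Degenerate smooth constraints*

In the next two examples $x=(u,y,z)$, $\lambda_k=0$ and $B_k=0$. The constraint does not depend on $z$, while $\partial f/\partial z=1$. Hence $\pi_k\ge1$, and no point satisfies the approximate KKT condition. The objective can be changed far from the trial points if one wants it to be bounded below.

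**Theorem 4.2** *Let $\theta\in[\frac12,1)$, $\gamma=\theta/(1+\theta)$ and $p=1/(1-\theta)$. Suppose that $\sum_k\sigma_k^{-\gamma}<\infty$ and $\beta\le\frac16$. Then the problem*

$$\min\ z-u\quad\text{s. t.}\quad|u|^p+y^2=0$$

*has exponent $\theta$ at every feasible point and admits a bounded run that fails.*

*Proof* Near the feasible set,

$$\|\nabla c\|\ge\max\{p|u|^{p-1},2|y|\}\ge\kappa c^\theta,$$

which is (3). There is no infeasible stationary point, so it suffices to construct a bounded run.

We start at $(1,0,0)$ and maintain $u>0$ and $y=0$. At such a point, $q_k(0)-q_k(d)=D(d_u)-d_z$, where

$$D(t)=t+\frac{\sigma_k}2\big(u^{2p}-\ell(t)^2\big),\qquad\ell(t)=u^p+pu^{p-1}t.$$

Let $t_*$ maximize $D$ on $[-\Delta/2,\Delta/2]$, and put $D_*=D(t_*)$ and $u_+=u+t_*$. The function $\ell$ is positive at $0$ and at the unconstrained maximizer of $D$. Hence $\ell(t_*)>0$ and $u_+>u/2$. By concavity, the maximum in (5) is at most $2D_*+\Delta$.

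If $D_*\ge\Delta/4$, use the trial step $(t_*,0,0)$. It satisfies (5) and does not move $z$.

If $D_*<\Delta/4$, consider

$$s'=(t_*,\Delta/2,-\Delta/2),\qquad s''=(t_*,0,-\Delta/2).$$

Both satisfy (5), with predicted reduction $D_*+\Delta/2<\Delta$. Use $s'$ if it would be rejected. Otherwise use $s''$, which has a larger actual reduction and is accepted. In the latter case, convexity gives $u_+^p\ge\ell(t_*)$, so

$$0\le\operatorname{Ared}(s')\le\Delta-\sigma_ku_+^p\Delta^2/4. \tag{23}$$

To bound $u_+$ in this case, define $\bar u$ by $p(p+1)\sigma_k\bar u^{2p-1}=\frac12$. If $u\ge\bar u$, then $u_+\ge\bar u/2$. If $u<\bar u$, then $D'\ge\frac12$ on $[0,\bar u]$, and $D_*<\Delta/4$ forces $\Delta/2>\bar u$ and $t_*\ge\bar u$. Thus $u_+\ge\bar u/2$ in both cases.

By (23), every accepted step that moves $z$ therefore satisfies

$$\Delta_k\le\frac C{\sigma_k\bar u^p}\le C\sigma_k^{-(p-1)/(2p-1)}=C\sigma_k^{-\gamma}.$$

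The total decrease of $z$ is finite.

Finally, $\phi_k(u)=\sigma_ku^{2p}/2-u$ satisfies $\phi_k(u)\le\phi_k(2)$ on $[0,2]$, and $\phi_k'\ge1$ on $[2,\infty)$. Acceptance gives $\phi_k(u_{k+1})-\phi_k(u_k)\le z_k-z_{k+1}$. Hence

$$u_{k+1}\le\max\{u_k,2\}+z_k-z_{k+1},$$

and the run is bounded. ■

A $C^\infty$ constraint may have infinitely many plateaus, on which a run can be delayed for as long as we wish.

**Theorem 4.3** *If $\sum_k\sigma_k^{-1}<\infty$ and $\beta\le\frac12$, then there is a problem with $C^\infty$ data and a convergent run that fails.*

*Proof* Let $\chi\ge0$ be smooth, supported in $(\frac34,\frac32)$ and equal to $1$ near $1$. Put $h_j=e^{-j^2}$ and

$$f=z,\qquad c=y^2+\sum_{j\ge0}h_j\chi(2^ju).$$

The supports are disjoint and $h_j2^{jr}\to0$ for every $r$, so $c$ is $C^\infty$.

Stage $j$ of the run takes place at $u=2^{-j}$ and $y=0$. There $A_k=0$, and the maximum in (5) equals $\Delta$. The stage has three parts.

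*Waiting.* If $\Delta>2/(\sigma_kh_j)$, use the trial step $(0,\Delta/2,-\Delta/2)$. Its actual reduction is at most $\Delta/2-\sigma_kh_j\Delta^2/4<0$, so it is rejected. Otherwise use $(0,0,-\Delta)$, which is accepted. Perform at least one such iteration, and continue until

$$\sum_{i\ge k}\sigma_i^{-1}\le2^{-j}h_{j+1}.$$

*Enlarging the radius.* While $\Delta<2^{-j}$, use $(0,0,-\Delta)$. Each such step has $\rho=1$ and multiplies the radius by $1.5$.

*Leaving.* Use $(-2^{-j-1},0,-\Delta/2)$. This step satisfies (5) and has $\rho\ge1$. It starts stage $j+1$.

The waiting steps of stage $j+1$ have total length at most $2^{1-j}$. The enlarging steps of stage $j$ have total length at most $3\cdot2^{-j}$. The radius of a leaving step is $1.5$ times the length of the preceding step.

Thus the run has finite length and converges to a feasible point $(0,0,z_*)$. It fails because $\pi_k=1$. ■

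### 4.3 *Constraints with Lipschitz Jacobians*

The last construction interpolates data along a prescribed run, as in [7]. It keeps the run bounded by placing it on a fractal arc, an idea of Whitney [21]. We use two published results.

- Assouad [5]: there are $d$, $\Lambda\ge1$ and $\Gamma:\mathbb R\to\mathbb R^d$ such that $\Lambda^{-1}|t-t'|\le\|\Gamma(t)-\Gamma(t')\|^2\le\Lambda|t-t'|$ for all $t,t'$.
- Whitney's extension theorem [17, Chapter VI]: suppose that values $h(x)$ and vectors $G(x)$ on a compact set satisfy $\|G(x)-G(x')\|\le C\|x-x'\|$ and $|h(x')-h(x)-G(x)^{\mathsf T}(x'-x)|\le C\|x-x'\|^2$. Then they are the values and gradients of a function on the whole space whose gradient is Lipschitz.

**Theorem 4.4** *Suppose that $\sum_k\sigma_k^{-2}<\infty$. Then there are a linear objective, one constraint with a Lipschitz gradient, and a convergent run that fails. In this run $\lambda_k=0$, $B_k=0$, every subproblem is solved exactly, and every step is accepted.*

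*Proof* Firstly, we choose the radii. Define $U_k>0$ by

$$U_k^3=\sum_{j\ge0}(j+1)(\sigma_j^{-2}-\sigma_{j+1}^{-2})\,e^{-k/(j+1)}.$$

Then $U_0^3=\sum\sigma_j^{-2}$ and $U_k\downarrow0$. A sum of exponentials with nonnegative coefficients is log-convex, so $U_k$ is convex. Hence $b_k=(U_k-U_{k+1})^{1/2}$ is nonincreasing, and $\sum_{j\ge k}b_j^2=U_k$. Keeping only the terms with $j\ge k$ gives

$$3U_k^2b_k^2\ge U_k^3-U_{k+1}^3\ge\frac{\sigma_k^{-2}}{2e},\qquad\text{so}\qquad\sigma_kU_kb_k\ge\frac15. \tag{24}$$

Fix an integer $N\ge8\Lambda^2/\eta$ and set $\Delta_0=b_0$. Let $\Delta_{k+1}=\frac34\Delta_k$ if $N$ divides $k+1$ and $\frac34\Delta_k\ge b_{k+1}$. Let $\Delta_{k+1}=\Delta_k$ otherwise. Then $\Delta_k\ge b_k$, and

$$\Delta_{(i+1)N}\le\max\{\tfrac34\Delta_{iN},\tfrac43b_{(i+1)N}\}.$$

It follows that $\sum\Delta_k^2<\infty$. Moreover, $\sum_{j\ge k}\Delta_j^2\ge\frac9{16}N\Delta_k^2$.

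Secondly, we choose the iterates. By continuity, there are $t_0<t_1<\cdots$ such that $w_k=\Gamma(t_k)$ satisfies $\|w_{k+1}-w_k\|=\Delta_k$. The numbers $t_k$ converge to some $t_\infty$. Put

$$x_k=(w_k,0)\in\mathbb R^{d+1},\qquad f(w,z)=z,\qquad c(x_k)=v_k=t_\infty-t_k.$$

Since $v_k-v_{k+1}$ lies between $\Delta_k^2/\Lambda$ and $\Lambda\Delta_k^2$, we have

$$v_k\ge U_k/\Lambda,\qquad v_k-v_{k+1}\le\eta v_k/4. \tag{25}$$

Thirdly, we choose the gradients. Set $\rho_k=\eta$ if $\Delta_{k+1}<\Delta_k$, and $\rho_k=\frac12$ otherwise. Define $\ell_k>0$ by

$$v_k^2-\ell_k^2=(v_k^2-v_{k+1}^2)/\rho_k.$$

By (25), $\ell_k\ge v_k/2$ and $\kappa\Delta_k^2\le v_k-\ell_k\le C\Delta_k^2$. Prescribe

$$\nabla c(x_k)=\Big(-\frac{v_k-\ell_k}{\Delta_k^2}(w_{k+1}-w_k),\ -\frac1{\sigma_k\ell_k}\Big). \tag{26}$$

The first block has norm between $\kappa\Delta_k$ and $C\Delta_k$. By (24) and (25), the second has modulus at most $10\Lambda\Delta_k$. At the limit $x_\infty$, prescribe the value $0$ and the gradient $0$.

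For any two of these points, $|v_i-v_j|\le\Lambda\|x_i-x_j\|^2$. The distance from $x_k$ to any other one is at least $\Delta_k/\Lambda$. Both conditions of Whitney's theorem follow, so the data extend to a constraint $c$ with a Lipschitz gradient.

It remains to verify the run. For $s_k=x_{k+1}-x_k$ we have $c_k+A_ks_k=\ell_k$, and (26) gives

$$\nabla q_k(s_k)=-\frac{\sigma_k\ell_k(v_k-\ell_k)}{\Delta_k^2}\,s_k.$$

As $q_k$ is convex and $\|s_k\|=\Delta_k$, the step solves (4) exactly. Its ratio (6) equals $\rho_k$. It is therefore accepted, and Step 4 produces $\Delta_{k+1}$.

The limit is feasible. Finally, $\pi_k$ equals the norm of the first block in (26) divided by $\|\nabla c(x_k)\|$, so it is bounded away from zero. The run fails. ■

We can now justify the table in Section 1.

**Corollary 4.5** *Let $\sigma_k=(k+1)^\alpha$ with $\alpha>0$, and consider problems satisfying* AS.1. *The schedule is safe*

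1. *for constraints of constant rank near each feasible point if and only if $\alpha\le3$;*
2. *for constraints with exponent $\theta\in[\frac12,1)$ at each feasible point if and only if $\alpha\le1+1/\theta$;*
3. *for polynomial constraints, or for real analytic constraints, if and only if $\alpha\le2$;*
4. *for $C^\infty$ constraints if $\alpha<1$, and not if $\alpha>1$;*
5. *for all constraints if and only if $\alpha\le\frac12$.*

*Proof* If $\alpha\gamma\le1$, then $\alpha(3\gamma-1)\le3-1/\gamma<1$, so (20) holds. Parts 1 and 2 now follow from Lemma 2.3 and Theorems 3.5, 4.1 and 4.2.

For analytic constraints, compactness gives one exponent $\theta<1$ at all feasible accumulation points, so $\alpha\le2$ is safe. If $\alpha>2$, Theorem 4.2 applies with a sufficiently large even $p$. This proves part 3.

Part 4 follows from Theorems 3.3 and 4.3, and part 5 from Theorems 3.2 and 4.4. ■

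## 5. Conclusions

We have determined how fast the penalty parameter may grow when one trust region step is taken per update and the iterates, multipliers and Hessian approximations stay bounded. The critical powers of $k$ are $3$ under constant rank, $2$ for analytic constraints, $1$ for $C^\infty$ constraints and $1/2$ for constraints with Lipschitz Jacobians. Below these rates, a divergent power schedule needs no test for updating the penalty parameter or the multipliers. Above them, no power schedule is safe.

Three questions remain. We have not decided the boundary case $\alpha=1$ for $C^\infty$ constraints. Theorems 4.2 and 4.3 use inexact steps, and the corresponding thresholds could be larger when (4) is always solved exactly. We also do not know how far the regularity condition (20) can be weakened.
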